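# Breadth-First Colouring via Equitable Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Colour refinement is a standard way to measure which graphs a graph neural network (GNN) can tell apart. Li, Kim and Wang introduced breadth-first colouring (BFC), which passes colours along shortest paths of length at most $\delta$. Their main result on BFC says that its expressivity grows strictly with $\delta$ and stays strictly below the 3-dimensional Weisfeiler-Lehman test (3-WL). We give a short proof of this result that compares no subgraphs. Both inclusions, and the indistinguishability needed for both separations, follow from one lemma on equitable colourings of vertex pairs. The proof also removes the dependence on an intermediate lemma that is false as stated.

## 1. Introduction

Message-passing GNNs cannot separate graphs that the 1-WL test fails to separate (Xu et al., 2019; Morris et al., 2019). One way past this limit is to let a graph search direct the messages. For breadth-first search of radius $\delta$, Li et al. (2023) obtain a colouring scheme BFC-$\delta$ and state that

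$$
\text{1-WL}\equiv\text{BFC-1}\prec\text{BFC-2}\prec\text{BFC-3}\prec\cdots\prec\text{3-WL}.
$$

Here $A\prec B$ means that $B$ distinguishes any two graphs that $A$ distinguishes, and also two graphs that $A$ does not.

Their proof of the 3-WL bound passes through the isomorphism types of shortest-path graphs and ego shortest-path graphs. Five inductions relate these types to the BFC and 3-WL colours. The hierarchy has a separate proof, which compares two runs of BFC iteration by iteration.

Neither step is needed if one asks only what a colouring must record in order to predict the BFC update. Our contributions are as follows:

- We give three such conditions, and show in one short induction that a colouring satisfying them determines all BFC colours.
- We obtain the whole chain by checking the conditions for three colourings: the stable colouring underlying 3-WL, the stable BFC-$(\delta+1)$ colouring, and graph distance.
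- We separate BFC from 3-WL at all radii with two eight-vertex graphs, using the invariance of 3-WL under complementation.

The only external result used is the standard description of 3-WL as a test on pairs. The depth-first scheme of Li et al. is a separate construction and is not considered here.

## 2. Related Work

**Equitable partitions.** Ordinary colour refinement computes the coarsest equitable, or stable, partition refining the initial colours (see Berkholz et al., 2017). Our argument adapts this classical principle to BFC. Our use of distance as a colouring parallels the limitation of distance encodings on distance-regular graphs (P. Li et al., 2020).

**GNNs below 3-WL.** Geerts and Reutter (2022) derive WL upper bounds by counting indices in a tensor language. Feng et al. (2022) bound $K$-hop message passing by 3-WL, and Zhang et al. (2023) use pebble games to prove a strict gap for node-based subgraph GNNs. Zhou et al. (2023) prove a strict radius hierarchy for a different test, which receives distances as initial colours. That refinement from a marked root recovers distances is well known; see Zhang et al. (2023). We prove the form we need as Lemma A.1.

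**Breadth-first colouring.** The only earlier proof of the BFC chain that we know is that of Li et al. (2023). We retain two of its ideas. One is to recognise the outermost layer by its distance and discard it. The other is to separate consecutive radii using two cycles against one, which they credit to Wang et al. (2023).

We do not use their Lemma 4.2, according to which two vertices have equal stable colours exactly when their ego shortest-path graphs are isomorphic. The direction needed for the 3-WL bound fails already at $\delta=1$, where this subgraph records only the degree. In a five-vertex path, the middle vertex and its neighbour have equal degrees but different 1-WL colours, and hence different BFC-1 colours.

## 3. Preliminaries

Graphs are finite, simple and undirected, and may be disconnected. Each vertex $u$ has an initial colour $\lambda^0(u)$, which is constant in all our examples. We write $\{\!\!\{\cdot\}\!\!\}$ for multisets and $d$ for distance, with $d=\infty$ between components. For $\delta\ge1$, let

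$$
N_\delta(u)=\{w:1\le d(w,u)\le\delta\},\qquad
\eta_v(u)=\{w\in N_1(u):d(v,w)<d(v,u)\}.
$$

Thus $\eta_v(u)$ consists of the predecessors of $u$ on shortest paths from $v$. We write $C_n$ for the $n$-cycle and $2C_n$ for two disjoint copies of it.

**Pairs and colourings.** We always compare two vertex-disjoint graphs $G$ and $H$. A *pair* is an element of $V_G^2\cup V_H^2$. A pair $(v,u)$ is *diagonal* if $v=u$, and is a *$\delta$-pair* if $d(v,u)\le\delta$.

A colouring $c$ of pairs *determines* a function $f$ if pairs with equal colours have equal $f$-values, even when they lie in different graphs. In that case we can convert a multiset of colours into the multiset of their $f$-values, or select its entries by their $f$-values.

**Breadth-first colouring.** BFC-$\delta$ gives each $\delta$-pair $(v,u)$ a colour $\lambda^l_v(u)$ at iteration $l$, starting from $\lambda^0_v(u)=\lambda^0(u)$. A root carries its own vertex colour, so $\lambda_u^l(u)=\lambda^l(u)$. The updates are

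$$
\lambda_v^{l+1}(u)=\phi\Big(\lambda^l(u),\ \psi\big(\{\!\!\{\lambda_v^l(w):w\in\eta_v(u)\}\!\!\}\big)\Big)\qquad(v\ne u),\tag{1}
$$

$$
\lambda^{l+1}(u)=\rho\Big(\lambda^l(u),\ \{\!\!\{\lambda_w^{l+1}(u):w\in N_\delta(u)\}\!\!\}\Big).\tag{2}
$$

As usual, colours do not collide: $\phi,\psi,\rho$ are injective, and $\phi$ and $\rho$ have disjoint ranges. BFC-$\delta$ *distinguishes* $G$ and $H$ if their multisets of vertex colours differ at some iteration. By (2), a difference persists at all later iterations.

Li et al. leave the disjoint ranges implicit and speak of iterating until the colours stabilise. The hierarchy needs both disjoint ranges and iteration past a mere repeat of the vertex partition. For example, BFC-1 distinguishes a triangle from a three-vertex path, but the first iteration of BFC-2 gives one colour to all six vertices and one colour to all non-diagonal pairs. One cannot stop there. Moreover, if both colours could equal the initial colour, nothing would ever change.

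**The 3-WL test.** 3-WL distinguishes exactly the same graphs as the following test, called 2-FWL (Cai et al., 1992; see Grohe, 2021, Section V). The initial colour of $(v,u)$ records $\lambda^0(v)$, $\lambda^0(u)$, and whether the two vertices are equal, adjacent or neither. Each iteration appends to the current colour $\chi(v,u)$ the multiset

$$
M(v,u)=\{\!\!\{(\chi(v,w),\chi(w,u)):w\in V\}\!\!\},\tag{3}
$$

where $V$ is the vertex set of the graph containing the pair. Once the partition of all pairs stops changing, the resulting *stable* colouring $\chi$ determines both the initial colour and $M$. The test distinguishes $G$ and $H$ if the multisets of stable colours on $V_G^2$ and $V_H^2$ differ.

## 4. Equitable Pair Colouring

This section introduces the one tool we need and states its consequences. The proofs are in Appendix A.

### 4.1. Predicting the Colour Update

**Definition 4.1.** A colouring $c$ is *$\delta$-equitable* if, on $\delta$-pairs, $c(v,u)$ determines

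- **(E1)** $d(v,u)$, $\lambda^0(u)$ and $c(u,u)$;
- **(E2)** the multiset $\{\!\!\{c(v,w):w\in\eta_v(u)\}\!\!\}$;
- **(E3)** when $v=u$, the multiset $\{\!\!\{c(w,u):w\in N_\delta(u)\}\!\!\}$.

**Lemma 4.1.** *A $\delta$-equitable colouring determines the BFC-$\delta$ colours at every iteration. Hence, if it has the same multiset of diagonal colours in $G$ and $H$, then BFC-$\delta$ does not distinguish them.*

Taking the colouring to be distance itself gives a criterion that can be checked by counting.

**Corollary 4.1.** *Let $G$ and $H$ have the same order and one common initial colour. Suppose that for each $1\le k\le\delta$ there are numbers $n_k,p_k$ such that, in both graphs, every vertex has $n_k$ vertices at distance $k$, and $|\eta_v(u)|=p_k$ whenever $d(v,u)=k$. Then BFC-$\delta$ does not distinguish $G$ and $H$.*

### 4.2. Expressivity Analysis

**Comparison with 1-WL.** For adjacent $v$ and $u$ we have $\eta_v(u)=\{v\}$. So at $\delta=1$, equations (1) and (2) injectively encode the colour of $u$ and the multiset of its neighbours' colours. This is the 1-WL update.

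**Comparison with 3-WL.** The stable 2-FWL colouring is $\delta$-equitable for every $\delta$, which gives the upper bound. The complements of $2C_4$ and $C_8$ show that it is strict.

**Theorem 4.1.** *For every $\delta\ge1$, BFC-$\delta$ $\prec$ 3-WL.*

**Expressivity hierarchy.** The stable BFC-$(\delta+1)$ colouring is also $\delta$-equitable, so the same lemma compares consecutive radii.

**Theorem 4.2.** *For every $\delta\ge1$, BFC-$\delta$ $\prec$ BFC-$(\delta+1)$.*

## 5. Conclusion

Any $\delta$-equitable colouring determines the outcome of BFC-$\delta$. Applied to two stable colourings, this fact gives the 3-WL bound and monotonicity in the radius. Applied to distance, it reduces both separations to counting in cycles and their complements.

## References

Berkholz, C., Bonsma, P., and Grohe, M. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory of Computing Systems*, 2017. arXiv:1509.08251.

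Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

Feng, J., Chen, Y., Li, F., Sarkar, A., and Zhang, M. How powerful are $K$-hop message passing graph neural networks. *NeurIPS*, 2022. arXiv:2205.13328.

Geerts, F. and Reutter, J. L. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022. arXiv:2204.04661.

Grohe, M. The logic of graph neural networks. *LICS*, 2021. arXiv:2104.14624.

Li, P., Wang, Y., Wang, H., and Leskovec, J. Distance encoding: Design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020.

Li, S., Kim, D., and Wang, Q. Local vertex colouring graph neural networks. *ICML*, 2023. arXiv:2403.06080.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

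Wang, Q., Chen, D., Wijesinghe, A., Li, S., and Farhan, M. $\mathscr N$-WL: A new hierarchy of expressivity for graph neural networks. *ICLR*, 2023.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

Zhang, B., Feng, G., Du, Y., He, D., and Wang, L. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023. arXiv:2302.07090.

Zhou, J., Feng, J., Wang, X., and Zhang, M. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. *NeurIPS*, 2023. arXiv:2309.04941.

## Appendix A. Proofs

Both theorems use the following observation about distances.

**Lemma A.1.** *Let $c$ colour either all $r$-pairs for some $r\ge1$, with $A_v(u)=\eta_v(u)$, or all pairs, with $A_v(u)=N_1(u)$. If $c(v,u)$ determines whether $v=u$ and determines $\{\!\!\{c(v,w):w\in A_v(u)\}\!\!\}$, then it determines $d(v,u)$.*

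*Proof.* Let $c(v,u)=c(v',u')$. By symmetry it suffices to show that $d(v,u)=k<\infty$ implies $d(v',u')\le k$. We use induction on $k$; the case $k=0$ holds by hypothesis.

For $k>0$, choose $w\in\eta_v(u)\subseteq A_v(u)$. Some $w'\in A_{v'}(u')$ has $c(v',w')=c(v,w)$, so $d(v',w')\le k-1$ by induction. Since $w'$ is adjacent to $u'$, we get $d(v',u')\le k$. ∎

**Proof of Lemma 4.1.** Let $c$ be $\delta$-equitable. It determines iteration $0$ by (E1). Suppose that it determines iteration $l$.

For a non-diagonal pair, $c(u,u)$ and the multiset in (E2) give the arguments of (1). So $c$ determines iteration $l+1$ on non-diagonal pairs. For a diagonal pair, $c(u,u)$ and the multiset in (E3) now give the arguments of (2). By (E1), $c$ also determines which case applies. This completes the induction. The last assertion follows because vertex colours are the colours of diagonal pairs. ∎

**Proof of Corollary 4.1.** Take $c=d$. Condition (E1) is immediate. At distance $k\ge1$, the multiset in (E2) consists of $p_k$ copies of $k-1$, and at distance $0$ it is empty. The multiset in (E3) consists of $n_k$ copies of each $1\le k\le\delta$. All diagonal colours are $0$ and the graphs have the same order, so Lemma 4.1 applies. ∎

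**Theorem 4.1.** *For every $\delta\ge1$, BFC-$\delta$ $\prec$ 3-WL.*

*Proof. Inclusion.* Let $\chi$ be the stable 2-FWL colouring, so that $\chi(v,u)$ determines $M(v,u)$ in (3). Selecting the entries whose second component is the colour of an edge gives $\{\!\!\{\chi(v,w):w\in N_1(u)\}\!\!\}$. By Lemma A.1, $\chi$ determines distance.

Each entry of $M(v,u)$ therefore reveals $d(v,w)$ and $d(w,u)$. We can thus select the entries with $w=u$, those with $w\in\eta_v(u)$, and those with $w\in N_\delta(u)$. These give $\chi(u,u)$, (E2) and (E3), respectively. The initial colour gives $\lambda^0(u)$, so $\chi$ is $\delta$-equitable.

If 3-WL does not distinguish $G$ and $H$, their multisets of $\chi$-colours agree, and hence so do the diagonal parts. By Lemma 4.1, BFC-$\delta$ does not distinguish them.

*Strictness.* The graph $C_8$ has a pair at distance $3$ and $2C_4$ has none, so 2-FWL distinguishes them. Complementing both graphs only renames the initial 2-FWL colours, so it also distinguishes their complements.

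Both complements are $5$-regular on eight vertices. Two distinct non-adjacent vertices in a complement form an edge of an original cycle. Their closed neighbourhoods in that cycle together cover four vertices, and the other four vertices are their common neighbours in the complement. So both complements have diameter $2$, with

$$
(n_1,p_1)=(5,1),\qquad(n_2,p_2)=(2,4).
$$

By Corollary 4.1, no BFC-$\delta$ distinguishes them. ∎

**Theorem 4.2.** *For every $\delta\ge1$, BFC-$\delta$ $\prec$ BFC-$(\delta+1)$.*

*Proof. Inclusion.* Write $\mu^l(v,u)$ for the colour $\lambda_v^l(u)$ computed by BFC-$(\delta+1)$. Since colours do not collide, a value of $\mu^{l+1}$ reveals which of (1) and (2) produced it, and from which arguments.

It follows by induction that $\mu^{l+1}$ determines $\mu^l$. If $l=0$ or $v=u$, the first argument is $\mu^l(v,u)$ itself. Otherwise the induction hypothesis converts the arguments of (1) into those of the preceding iteration, which give $\mu^l(v,u)$.

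The partitions of the finitely many $(\delta+1)$-pairs therefore refine one another, and for some $L$ the colouring $c=\mu^L$ determines $\mu^{L+1}$. Reading off the arguments, $c(v,u)$ determines whether $v=u$, the colour $c(u,u)$, and the multiset in (E2), which is empty on the diagonal. When $v=u$, it also determines the multiset of the $\mu^{L+1}(w,u)$ in (2), and hence

$$
\{\!\!\{c(w,u):w\in N_{\delta+1}(u)\}\!\!\}.\tag{4}
$$

By Lemma A.1, $c$ determines distance. It also determines $\mu^0(v,u)=\lambda^0(u)$, so (E1) holds. Deleting the entries at distance $\delta+1$ from (4) gives (E3). Thus $c$ is $\delta$-equitable.

If BFC-$(\delta+1)$ does not distinguish $G$ and $H$, their multisets of diagonal $c$-colours agree. By Lemma 4.1, BFC-$\delta$ does not distinguish them.

*Strictness.* The graphs $2C_{2\delta+1}$ and $C_{4\delta+2}$ have the same order, and both have $(n_k,p_k)=(2,1)$ for $1\le k\le\delta$. By Corollary 4.1, BFC-$\delta$ does not distinguish them. However, $|N_{\delta+1}(u)|$ equals $2\delta$ throughout the first graph and $2\delta+2$ throughout the second. By (2), BFC-$(\delta+1)$ distinguishes them in one iteration. ∎
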